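# THE ROBBINS–MONRO METHOD CAN CONVERGE AT A RANDOM RATE

Claude

*Autonomous unpublished manuscript*

Let $\xi_1,\xi_2,\dots$ be independent, identically distributed errors. We assume throughout that they have a density, that $|\xi_n|\le K$, and that $E\xi_n=0$, $E\xi_n^2=\sigma^2$. For a constant $x_1$ and a regression function $M$ with root $0$, the Robbins–Monro process [1] is
$$x_{n+1}=x_n-\frac1n y_n,\qquad y_n=M(x_n)+\xi_n. \tag{1}$$
Fix $0<a<b$ with $a<\frac12$. Let $\mathcal S$ be the class of odd Borel functions $M$ such that
$$a\le M(x)/x\le b\qquad(x\ne0).$$
For $M\in\mathcal S$, Blum's theorem [2] gives $x_n\to0$ with probability 1. Put $\ell_n=\sqrt{2\log\log n/n}$, and define the exponent of convergence by
$$\Gamma=\sup\{\gamma:\ n^\gamma x_n\to0\}=\liminf_{n\to\infty}\frac{-\log|x_n|}{\log n}.$$

MAJOR [3] proved that $\ell_n$ is the exact almost sure order of $x_n$ when $\frac12<M'(0)<\infty$. For smaller $M'(0)$ he observed that $\Gamma\ge M'(0)$, and that this bound cannot be raised in general. The constant in the law of the iterated logarithm was found by GAPOSHKIN and KRASULINA [4]; see also [5], [6], [7], and [8] for recent time-uniform bounds. MAJOR and RÉVÉSZ [9] treated small derivatives, and KERSTING [10] obtained non-normal limit laws. The normalizations in these results are non-random.

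Major's arguments use the derivative only through bounds on $M(x)/x$. We ask how much of his conclusion survives when such bounds are all that is known. It turns out that even the exponent can be random, and we determine all its possible distributions. (We take $M$ odd to exclude the trivial randomness caused by different slopes on the two sides of the root.)

**THEOREM 1.** *Fix $x_1$ and the error distribution. A probability measure $\mu$ is the distribution of $\Gamma$ for some $M\in\mathcal S$ if and only if its support lies in $[a,\frac12]$ and the least and greatest points $\gamma_-,\gamma_+$ of the support satisfy*
$$\gamma_++\frac{ab}{\gamma_-}\le a+b. \tag{2}$$
*In this case $M$ can be chosen infinitely differentiable away from $0$.*

Taking $a<\gamma_-$ and $b$ large, we see that every distribution with compact support in $(0,\frac12]$ occurs. Note that $\Gamma$ is a lower limit; we do not assert that it is a limit.

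Next suppose that $M$ has a derivative $A>\frac12$ in the mean, in the sense that for some $\kappa>0$
$$\int_0^xM(y)\,dy=\frac A2x^2+O(|x|^{2+\kappa})\qquad(x\to0). \tag{3}$$
Let $\Lambda$ be the event that the classical law of the iterated logarithm holds:
$$\Lambda=\Big\{\limsup\frac{x_n}{\ell_n}=-\liminf\frac{x_n}{\ell_n}=\frac{\sigma}{\sqrt{2A-1}}\Big\}.$$

**THEOREM 2.** *Let $M\in\mathcal S$ satisfy (3) with $A>\frac12$. Then $P(\Lambda)>0$, and almost surely outside $\Lambda$ we have $|x_n|\ge n^{-1/(2+\kappa)-o(1)}$. Moreover $P(\Lambda)=1$ if*
$$\liminf_{x\downarrow0}\frac1{\log(1/x)}\int_x^1\frac{dy}{M(y)}<2+\kappa. \tag{4}$$

The number $2+\kappa$ in (4) is best possible. Beyond it the zero–one law can fail.

**THEOREM 3.** *Let $M(x)=x\,p(|x|^{-\kappa})$, where $\kappa>0$ and $p$ is positive, continuous and periodic, with arithmetic mean $A>\frac12$ and harmonic mean $H$. If $H>1/(2+\kappa)$, then $P(\Lambda)=1$. If $H<1/(2+\kappa)$, then $0<P(\Lambda)<1$, and $|x_n|=n^{-H+o(1)}$ with positive probability.*

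For example, let $M(x)=x\big(1+\rho\cos(1/x)\big)$ with $0\le\rho<1$. Then $A=1$ and $H=\sqrt{1-\rho^2}$. The law of the iterated logarithm has probability 1 for $\rho<2\sqrt2/3$, and probability strictly between 0 and 1 for $\rho>2\sqrt2/3$. We leave the case of equality open.

The mechanism is as follows. At time $n$ and position $x$, the errors smooth out oscillations of $M(x)/x$ much shorter than $1/(n|x|)$, and the process feels their arithmetic mean. For longer oscillations it feels the harmonic mean, which is smaller. A path that arrives late at a given place is therefore delayed further. Such regimes are known for diffusions with small noise and periodic coefficients, from FREIDLIN and SOWERS [11] and DUPUIS and SPILIOPOULOS [12]. We borrow the method of correctors from that theory. The function $F$ in Lemma 5 is Stratonovich's mean passage time in a tilted periodic potential (see [13], Chapter 11).

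We write $M(x)=x\,m(x^2)$, $t_n=\log n$, $u_n=-\log|x_n|$, and $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$. For $n\ge2$ the variable $x_n$ has a density, so $u_n$ is finite. For $n\ge b$ we have $|x_{n+1}|\le|x_n|+K/n$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $a$, $b$ and the error distribution. In Lemmas 1 and 2, probabilities are conditional on $\mathcal F_N$, so these lemmas also apply at stopping times.

We begin with a substitute for Itô's formula which needs no continuity of the second derivative.

**LEMMA 1.** *For every $\eta>0$ there are $s_\eta,c_\eta,N_\eta>0$ with the following property. Let $M\in\mathcal S$, $N\ge N_\eta$ and $D>0$. Let $\varphi'$ be an indefinite integral of a Borel function $f$, with $|\varphi'|\le B_1$ and $|f|\le B_2$. Then, with probability at least $1-e^{-c_\eta N}-2e^{-D^2/2}$,*
$$\Big|\varphi(x_n)-\varphi(x_N)-\sum_{k=N}^{n-1}\frac1k\Big(\frac{\sigma^2}{2k}f(x_k)-M(x_k)\varphi'(x_k)\Big)\Big|\le\frac{\eta B_2}{N}+\frac{KDB_1}{\sqrt N}$$
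*for all $n\in[N,2N]$ such that $|x_k|\le s_\eta$ for $N\le k<n$.*

PROOF. By Taylor's formula the expression to be estimated equals
$$-\sum_{k=N}^{n-1}\frac{\xi_k\varphi'(x_k)}k+\sum_{k=N}^{n-1}\frac{\rho_k}{k^2},\qquad \rho_k=y_k^2\int_0^1(1-v)f\Big(x_k-\frac{vy_k}k\Big)dv-\frac{\sigma^2}2f(x_k).$$
By the maximal form of Azuma's inequality, the first sum stays within $KDB_1/\sqrt N$ of zero, except with probability $2e^{-D^2/2}$.

For the second sum, fix $\delta>0$ and put $S_L=\xi_1+\dots+\xi_L$. Prokhorov's local limit theorem [14] says that the density of $S_L/(\sigma\sqrt L)$ tends in $L^1$ to the normal density. So we can fix $L$ such that every translation by at most $K$ changes the density of $S_L$ by at most $\delta$ in $L^1$.

Let $k\ge N+L$, condition on $\mathcal F_{k-L}$, and suppose that $x=x_{k-L}$ satisfies $|x|\le s_\eta$. Put $\zeta_j=ky_j/j$ for $k-L\le j\le k$. Then
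$$x_k=x-(\zeta_{k-L}+\dots+\zeta_{k-1})/k,\qquad y_k=\zeta_k.$$
Here $|x_j|\le s_\eta+LK/N$, and translations and dilations act continuously on $L^1$. Hence, for small $s_\eta$ and large $N$, the conditional density of $\zeta_j$ given $\mathcal F_j$ is within $\delta/(L+1)$ of the error density. The joint density of the $\zeta_j$ is then within $\delta$ of that of $L+1$ independent errors.

If the $\zeta_j$ were independent errors, the expectation of $\rho_k$ would be
$$E\,\xi_{L+1}^2\int_0^1(1-v)\Big[f\Big(x-\frac{S_L+v\xi_{L+1}}k\Big)-f\Big(x-\frac{S_L}k\Big)\Big]dv,$$
whose modulus is at most $\sigma^2B_2\delta$. Therefore $\rho_k'=\rho_k1\{|x_{k-L}|\le s_\eta\}$ satisfies
$$|\rho_k'|\le CB_2,\qquad |E(\rho_k'\mid\mathcal F_{k-L})|\le C\delta B_2.$$

In each residue class modulo $L+1$, the variables $\rho_k'-E(\rho_k'\mid\mathcal F_{k-L})$ are martingale differences. Azuma's inequality gives
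$$\max_{n\le2N}\Big|\sum_{k=N+L}^{n-1}\frac{\rho_k'}{k^2}\Big|\le \frac{C\delta B_2}N,$$
except with probability exponentially small in $N$. The first $L$ terms contribute at most $CLB_2/N^2$. Taking $\delta$ small and $N$ large finishes the proof. ∎

Put $\varepsilon_N=\sigma^2/N$ and
$$G_N(z)=\frac1{\varepsilon_N}\int_z^\infty\exp\Big(-\frac1{\varepsilon_N}\int_z^wm\Big)dw. \tag{5}$$
This is the average of $1/m$ with respect to the probability density $\varepsilon_N^{-1}m(w)\exp(-\varepsilon_N^{-1}\int_z^wm)$ on $w>z$. We have
$$1/b\le G_N\le1/a,\qquad \varepsilon_NG_N'=mG_N-1\quad\text{almost everywhere}. \tag{6}$$

For small $h>0$ let $I_k=(e^{-2(k+1)h},e^{-2kh}]$. Let $\langle g\rangle_k$ denote the Lebesgue mean of $g$ over $I_k$, and put
$$\alpha_k=1/\langle m\rangle_k,\qquad \beta_k=\langle1/m\rangle_k.$$
A change of variable gives
$$\int_{kh}^{(k+1)h}g(e^{-2u})\,du=h\langle g\rangle_k+O(h^2\sup|g|). \tag{7}$$
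If $kh\le u_N<(k+1)h$, the *passage* from $N$ is the part of the path up to the first $N'>N$ with $u_{N'}\ge(k+1)h$. We call the passage *full* if $u_N\le kh+h^2$.

**LEMMA 2.** *There is a constant $C_0$, and for every sufficiently small $h$ there are $k_h,R_h,c_h>0$, all independent of $M\in\mathcal S$, with the following property. Suppose that $kh\le u_N<(k+1)h$, $k\ge k_h$ and $Ne^{-2kh}\ge R_h$. Then, with probability at least $1-\exp(-c_hNe^{-2kh})$,*
$$(k-1)h\le u_n\le(k+1)h+h^2\quad(N\le n\le N'),\qquad \log\frac{N'}N\le h\beta_k+C_0h^2, \tag{8}$$
*and, if the passage is full,*
$$\log\frac{N'}N\ge h\alpha_k-C_0h^2,\qquad\Big|\log\frac{N'}N-h\langle G_N\rangle_k\Big|\le C_0h^2. \tag{9}$$

PROOF. We take $R_h\ge h^{-2}$, and enlarge $R_h$ and $k_h$ as needed. Suppose that $x_N=s>0$; for negative $x_N$, reflect the test function. Write $G=G_N$.

Let $\varphi'(x)=G(x^2)/x$ on $[s/2,2s]$, and continue $\varphi'$ by constants outside this interval. By (6) we may take
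$$f(x)=\frac2{\varepsilon_N}\big(m(x^2)G(x^2)-1\big)-\frac{G(x^2)}{x^2}$$
on the interval and $f=0$ elsewhere. Thus $B_1=C/s$ and $B_2=CN$ are admissible.

Let $N^*=\lfloor Ne^{2h/a}\rfloor\le2N$. For $N\le j\le N^*$ and $x\in[s/2,2s]$,
$$\frac{\sigma^2}{2j}f-M\varphi'=-1-\Big(1-\frac Nj\Big)(mG-1)-\frac{\sigma^2G}{2jx^2}=-1+O(h).$$
Apply Lemma 1 with $\eta=h^2$ and $D=h^2s\sqrt N$. With the required probability,
$$\varphi(s)-\varphi(x_n)=\log(n/N)+O(h^2) \tag{10}$$
for all $N\le n\le N^*$, up to and including the first exit from $[s/2,2s]$.

At an exit the left side of (10) has modulus at least $(\log2)/b$, whereas the right side is $O(h)$. So there is no exit, and the left side equals $\int_{u_N}^{u_n}G(e^{-2u})\,du$. By (6), $u_n\ge u_N-O(h^2)$ and $u_{N^*}\ge u_N+2h-O(h^2)$. In particular $N'\le N^*$. Also $|u_{n+1}-u_n|\le C/(Ns)\le h^2$. This proves the bounds on $u_n$. By (7) and (10), $\log(N'/N)\le h\langle G\rangle_k+O(h^2)$, with equality for a full passage.

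It remains to show that
$$\alpha_k-Ch\le\langle G\rangle_k\le\beta_k+Ch.$$
By (6), $\varepsilon_N(\log G)'=m-1/G$ and $\varepsilon_N(G^2/2)'=mG^2-G$. Since $\varepsilon_N/|I_k|=O(h)$, integration gives
$$\langle1/G\rangle_k=\langle m\rangle_k+O(h),\qquad\langle mG^2\rangle_k=\langle G\rangle_k+O(h).$$
The lower bound now follows from $\langle G\rangle_k\langle1/G\rangle_k\ge1$, and the upper bound from $2G\le mG^2+1/m$. ∎

We call a passage *regular* if the conclusions of Lemma 2 hold for it. The passage following a regular one is full.

We call an index $N$ *far* if $t_N\ge(2+h)u_N$. Then $Nx_N^2\ge N^{h/(2+h)}$. Since $x_n\to0$, the Borel–Cantelli lemma gives, for each small $h$:

$(*)$ *With probability 1, the passage from every sufficiently large far index is regular.*

For a bounded sequence $\theta=(\theta_i)$ put
$$S(\theta)=\limsup_{k\to\infty}\frac1k\max_{0\le j\le k}\Big(2j+\sum_{i=j}^{k-1}\theta_i\Big).$$

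**LEMMA 3.** *For $M\in\mathcal S$ and small $h$, with probability 1,*
$$S(\alpha)-Ch\le1/\Gamma\le S(\beta)+Ch.$$

PROOF. We have $1/\Gamma=\limsup t_n/u_n$.

*Upper bound.* Since $S(\beta)\ge2$, only far indices $n$ need attention. Fix a path satisfying $(*)$ from a large index $n^*$ on. For a far $n\ge n^*$, let $n'\ge n^*$ be the least index such that $n',\dots,n$ are all far. Put $j=\lfloor u_{n'}/h\rfloor$. Then
$$t_{n'}\le(2+h)jh+O(1),$$
with a constant depending on the path. This is clear if $n'=n^*$. Otherwise it holds because $n'-1$ is not far and $|x_{n'-1}|\ge|x_{n'}|-K/(n'-1)\ge|x_{n'}|/2$.

Let $n'=N_j<N_{j+1}<\dots$ be the starting times of successive passages, and let $N_k\le n<N_{k+1}$. The passages from $N_j,\dots,N_k$ are regular. By (8), $|u_n-kh|\le2h$ and
$$t_n\le h\Big(2j+\sum_{i=j}^{k-1}\beta_i\Big)+(C_0+1)h^2k+O(1).$$
This gives the upper bound.

*Lower bound.* Put $\theta_i=\alpha_i-(C_0+1)h$. Choose $R\ge R_h$ such that $\sum_{i\ge0}\exp(-c_hRe^{h^2i})\le\frac12$. For large $k$, let $j$ maximize $2j+\sum_{i=j}^{k-1}\theta_i$ over $\sqrt k\le j\le k$. Restricting $j$ in this way changes the maximum by only $O(\sqrt k)$. By maximality,
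$$\sum_{i=j}^{l-1}\theta_i\ge2(l-j)\qquad(j\le l\le k). \tag{11}$$

Put $N=\lceil Re^{2jh}\rceil$. We first argue as in the proof of Theorem 2 of [3]. If $u_n\ge jh$ for all $n\in[N,2N]$, then (1) gives
$$\Big|\sum_{n=N}^{2N-1}\frac{\xi_n}n\Big|\le(2+b)e^{-jh}\le2(2+b)\sqrt{R/N}.$$
By the central limit theorem there is a $p_0>0$, independent of the large number $k$, such that with conditional probability at least $p_0$, given $\mathcal F_N$, some $n\in[N,2N]$ has $u_n<jh$.

After the first such $n$, let $N_j$ be the first index with $u_{N_j}\ge jh$. Since $|x_{N_j}|\ge(1-b/N)e^{-jh}-K/N$, the passage from $N_j$ is full for large $k$. As long as the successive passages are regular, (9) and (11) give
$$N_le^{-2lh}\ge Re^{h^2(l-j)}\qquad(j\le l\le k).$$
By the choice of $R$, all passages up to $N_k$ are regular with conditional probability at least $\frac12$. In that case
$$u_{N_k}\le kh+h^2,\qquad t_{N_k}\ge h\Big(2j+\sum_{i=j}^{k-1}\theta_i\Big).$$

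Let $E_N$ be the event that $t_n/u_n\ge S(\alpha)-(C_0+2)h$ for some $n\ge N$. We have shown that $P(E_N\mid\mathcal F_N)\ge p_0/2$ for a deterministic sequence of $N$ tending to infinity. The events $E_N$ decrease, so by Lévy's zero–one law each has probability 1. ∎

PROOF of Theorem 1, necessity. Since $S(\alpha)\ge2$ and $S(\beta)\le1/a$, Lemma 3 with $h\to0$ gives $a\le\Gamma\le\frac12$.

The function $\psi(s)=(a+b-1/s)/(ab)$ is increasing and concave. As in the usual proof of Kantorovich's inequality, $(m-a)(b-m)\ge0$ gives $ab/m\le a+b-m$. Hence $\beta_k\le\psi(\alpha_k)$.

If $b\ge\frac12$, we also have $2\le\psi(2)$. If $b<\frac12$, then all $\beta_k>2$, and the maximum in $S(\beta)$ is attained at $j=0$. In both cases Jensen's inequality gives $S(\beta)\le\psi(S(\alpha))$. By Lemma 3,
$$1/\gamma_-\le\psi(1/\gamma_++Ch)+Ch.$$
Letting $h\to0$ we obtain (2). ∎

The converse requires three more lemmas. From now on, all processes have the same starting point and the same errors.

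For a given slope $A$ put
$$\pi_{N,n}=\prod_{i=N}^{n-1}\Big(1-\frac Ai\Big)=\Big(\frac Nn\Big)^A\big(1+O(1/N)\big).$$
If $M(x)=Ax$ is used from time $N$ on, then
$$x_n=\pi_{N,n}\Big(x_N-\sum_{i=N}^{n-1}\frac{\xi_i}{i\,\pi_{N,i+1}}\Big). \tag{12}$$
For $A<\frac12$ the variances of the terms in this series have sum at most $C_A/N$.

**LEMMA 4.** *Let $M\in\mathcal S$ and $M(x)=Ax$ near $0$, with $A<\frac12$. Then $Y=\lim(t_n-u_n/A)$ exists and is finite with probability 1, and its distribution function is continuous.*

PROOF. For each $N$, the right side of (12) multiplied by $n^A$ converges almost surely to some $Z_N$. Conditioning on all errors except $\xi_N$ shows that $Z_N$ has a density. Almost every path satisfies (12) for some $N$. Hence $Z=\lim n^Ax_n$ exists and equals one of the $Z_N$, so it falls in any given null set with probability 0. Finally $Y=A^{-1}\log|Z|$. ∎

We call the value $U$ of this distribution function at $Y$ the *rank* of the path. It is uniformly distributed on $(0,1)$.

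**LEMMA 5.** *Let $p$ be a non-constant step function of period 1, with values in $[a,b]$, arithmetic mean $A$ and harmonic mean $H$. There is a strictly increasing function $F$, with $F(-\infty)=1/A$ and $F(\infty)=1/H$, having the following property. If $m(z)=p(e^\lambda z/\sigma^2)$ on $I_k$ and $\min(N,e^\lambda)\,e^{-2kh}\ge h^{-2}$, then*
$$\langle G_N\rangle_k=F(\log N-\lambda)+O(h).$$

PROOF. Define $g_y$ by (5), with $p$ in place of $m$ and $e^{-y}$ in place of $\varepsilon_N$. It is periodic and satisfies $e^{-y}g_y'=pg_y-1$. Put $F(y)=\int_0^1g_y$.

In the variable $w=\int_0^zp$, the function $\chi=1/p$ has period $A$, and $e^{-y}\,dg_y/dw=g_y-\chi$. If $\chi_j$ are the Fourier coefficients of $\chi$, Parseval's identity gives
$$F(y)=\int_0^Ag_y\chi\,dw=A\sum_{j\in\mathbb Z}\frac{|\chi_j|^2}{1+(2\pi je^{-y}/A)^2}.$$
This increases strictly from $A\chi_0^2=1/A$ to $\int_0^A\chi^2dw=1/H$.

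Now take $y=\log N-\lambda$. On $I_k$, the difference $V(z)=G_N(z)-g_y(e^\lambda z/\sigma^2)$ satisfies $\varepsilon_NV'=mV$. Therefore
$$|V(z)|\le a^{-1}\exp\big(-a(e^{-2kh}-z)/\varepsilon_N\big),$$
and $\langle|V|\rangle_k=O(h)$. The interval $I_k$ is at least $1/(\sigma^2h)$ periods long, so the mean of $g_y(e^\lambda z/\sigma^2)$ over it is $F(y)+O(h)$. ∎

The next lemma is the main step of the construction. It turns a bounded difference in arrival times into a difference of exponents, and nearly preserves the ranks.

**LEMMA 6.** *Let $a\le H<A\le A'<\frac12$, $A'\le b$ and $A+ab/H\le a+b$. Let $A=q_1>q_2>\dots>q_r=H$. Suppose that $M\in\mathcal S$ is smooth and equals $Ax$ near $0$, and let $U$ be the rank of its path.*

*Then for every sufficiently large $n_0$ and every $\delta>0$ there is a smooth $\tilde M\in\mathcal S$, equal to $M$ for $|x|\ge\delta$ and to $A'x$ near $0$, whose path satisfies*
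$$|\tilde U-U|\le\frac2r,\qquad\Big|\inf_{n\ge n_0}\frac{\tilde u_n}{t_n}-q_{\lceil rU\rceil}\Big|\le\frac1r$$
*with probability at least $1-1/r$.*

PROOF. *Step 1: choice of parameters.* A periodic step function $p_1$ with values $a,b$ and mean $A$ satisfies $\int_0^11/p_1=(a+b-A)/(ab)\ge1/H$. So a suitable convex combination $p$ of $p_1$ and the constant $A$ has arithmetic mean $A$ and harmonic mean $H$. Let $F$ be given by Lemma 5.

Take $\epsilon>0$ less than one tenth of $1/r$ and of every gap $1/q_{j+1}-1/q_j$. Let $n_0$ be so large that
$$P\big(0<t_n/u_n\le1/A+\epsilon\ \text{ for all }n\ge n_0\big)\ge1-\epsilon. \tag{13}$$

Choose $c_i$ with $P(Y\le c_i)=i/r$ for $1\le i<r$, and put $c_0=-\infty$, $c_r=\infty$. With $J=\lceil rU\rceil$ we have $c_{J-1}<Y<c_J$ almost surely. Choose $B,d>0$ such that, with probability at least $1-\epsilon$, $|Y|\le B$ and $|Y-c_i|\ge3d$ for all $i$.

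Finally choose a periodic sequence $i(0),i(1),\dots$ whose set of values is $\{1,\dots,r-1\}$, such that the numbers
$$s_j=\frac1A+\Big(\frac1H-\frac1A\Big)\cdot\big(\text{frequency of the }l\text{ with }i(l)<j\big)$$
satisfy $|s_j-1/q_j|\le\epsilon$ for $1\le j\le r$.

*Step 2: a deterministic recursion.* For small $h$ define
$$c_i(0)=c_i,\qquad\lambda_l=c_{i(l)}(l),\qquad c_i(l+1)=c_i(l)+hF\big(c_i(l)-\lambda_l\big)\quad(1\le i<r).$$
Then $\lambda_l\ge c_1+lh/A$. Consider any sequence $T_l$ with $|T_0|\le B+d$, $c_{j-1}+2d\le T_0\le c_j-2d$ and
$$|T_{l+1}-T_l-hF(T_l-\lambda_l)|\le C_1h^2, \tag{14}$$
where $C_1$ is the sum of the constants in Lemmas 2 and 5. We claim that, for small $h$,
$$|T_l-s_jlh|\le\epsilon lh+B'\qquad(l\ge0), \tag{15}$$
with $B'$ independent of the sequence.

Let $i<j$ and $D_l=T_l-c_i(l)$, so that $D_0\ge2d$. While $D_l\ge d$, monotonicity of $F$ gives $D_{l+1}-D_l\ge-C_1h^2$. If moreover $i(l)=i$, then
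$$D_{l+1}-D_l\ge h\big(F(d)-F(0)\big)-C_1h^2.$$
For small $h$, therefore, $D_l$ never falls below $d$, and it gains at least $h(F(d)-F(0))/2$ in each period. Likewise $T_l-c_i(l)\to-\infty$ for $i\ge j$.

Hence $F(T_l-\lambda_l)$ tends to $1/H$ along the $l$ with $i(l)<j$, and to $1/A$ along the others, uniformly over the sequences considered. Summing (14) gives (15) if $C_1h\le\epsilon/2$. We fix such an $h$, small enough that also $1/A-C_1h\ge2+h$.

*Step 3: separating the paths.* Take a large integer $k$ and put $v=kh$. We require that $2e^{-v}<\delta$, that $M$ be linear on $[-2e^{-v},2e^{-v}]$, and that $x_1$ be either zero or outside this interval. Define $M^*$ by $m^*=m$ for $z>e^{-2v}$ and
$$m^*(z)=p\big(e^{v/A+\lambda_l}z/\sigma^2\big)\qquad(z\in I_{k+l},\ l\ge0).$$
Let $N_l$ be the first $n\ge2$ with $u_n^*\ge v+lh$, and put $T_l=\log N_l-v/A$.

The paths $x$ and $x^*$ agree up to time $N_0$. By Lemma 4, $T_0\to Y$ and $u_{N_0}-v\to0$ almost surely as $k\to\infty$. So for large $k$, with probability at least $1-2\epsilon$, the first passage is full and $T_0$ satisfies the conditions of Step 2 with $j=J$.

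Suppose that the first passage is full and $|T_0|\le B+d$; this is decided at time $N_0$. As long as the passages are regular, (9) and Lemma 5 give by induction both (14) and
$$\min\big(N_l,e^{v/A+\lambda_l}\big)e^{-2(v+lh)}\ge c\,e^{(1/A-2)v+lh^2}, \tag{16}$$
with $c>0$ independent of $k$ and $l$. By Lemma 2 and (16), the probability of ever meeting an irregular passage tends to 0 as $k\to\infty$.

For $N_l\le n\le N_{l+1}$, regularity gives $|u_n^*-v-lh|\le2h$ and $t_n=v/A+T_l+O(h)$. Now use (13), (15) and $s_J\ge1/A$. We can fix $k$ so large that, with probability at least $1-4\epsilon$, (16) holds for all $l$ and
$$0<\frac{t_n}{u_n^*}\le s_J+2\epsilon\quad(n\ge n_0),\qquad \Big|\log N_l-\frac vA-s_Jlh\Big|\le\epsilon lh+B'\quad(l\ge0). \tag{17}$$

*Step 4: returning to a linear function.* Take $L$ large and put $w=v+Lh$. Let $\hat M=M^*$ for $|x|>e^{-w}$, and $\hat M(x)=A'x$ otherwise. Its path agrees with $x^*$ up to time $N_L$.

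On the event (16) with $l=L$, the following has conditional probability tending to 1 as $L\to\infty$. The next passage is regular, and so ends at a time $N$ with $w+h\le\hat u_N\le w+h+h^2$. Further, all partial sums in (12), taken with slope $A'$, have modulus at most $h|\hat x_N|/2$. The latter follows from Kolmogorov's inequality, since $N\hat x_N^2\to\infty$.

When this happens, the path stays in $[-e^{-w},e^{-w}]$ from time $N$ on and obeys (12). Hence, uniformly in $L$,
$$\hat u_n\ge w-h,\qquad t_n=\log N_L+(\hat u_n-w)/A'+O(1)\qquad(n\ge N_L).$$
Combine this with (17) and $1/A'\le s_J$. For large $L$, with probability at least $1-5\epsilon$, we have $\hat u_n>0$ for $n\ge n_0$ and
$$\Big|\sup_{n\ge n_0}\frac{t_n}{\hat u_n}-s_J\Big|\le3\epsilon,\qquad\Big|\frac{\hat Y}w+\frac1{A'}-s_J\Big|\le3\epsilon. \tag{18}$$
The lower bound for the supremum is obtained at $n=N_L$.

*Step 5: smoothing and ranks.* The function $\hat m$ has finitely many jumps and is constant on each side of each jump. Smooth it in short neighbourhoods of the jumps, keeping its values in $[a,b]$. This defines $\tilde M$. Since $\hat x_n\to0$ and each $\hat x_n$, $n\ge2$, has a density, the neighbourhoods can be taken so short that the path avoids them with probability at least $1-\epsilon$. Thus (18) holds for $\tilde M$ with probability at least $1-6\epsilon$.

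The first part of (18) gives the asserted bound on $\inf\tilde u_n/t_n$. The second part places $\tilde Y$ in the $J$-th of $r$ fixed disjoint intervals, arranged in increasing order. Since $P(J\le j)=j/r$, the distribution function of $\tilde Y$ on the $j$-th interval lies between $(j-1)/r-6\epsilon$ and $j/r+6\epsilon$. So $|\tilde U-U|\le1/r+6\epsilon\le2/r$ on the same event. ∎

PROOF of Theorem 1, sufficiency. Condition (2) implies $\gamma_++ab/\gamma_+\le a+b$, so $\gamma_+\le b$. If $\gamma_-=\gamma_+$, take $M(x)=\gamma_+x$ and apply Lemma 3.

Otherwise put $H=\gamma_-$, and choose $H<A_1<A_2<\dots$ tending to $\gamma_+$. Let $q$ be a non-increasing function on $(0,1)$ whose distribution under Lebesgue measure is $\mu$. For $r=2^\nu$ choose
$$A_\nu=q_1^\nu>\dots>q_r^\nu=H,\qquad \big|q_j^\nu-\min\big(A_\nu,q(j/r)\big)\big|\le2^{-\nu}\quad(1<j<r).$$
Then $q^\nu_{\lceil2^\nu z_\nu\rceil}\to q(z)$ whenever $z_\nu$ tends to a continuity point $z\in(0,1)$ of $q$.

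Start with $M_1(x)=A_1x$. Suppose that $M_\nu$, of slope $A_\nu$ near 0, has been constructed, with path $x^\nu$ and rank $U_\nu$. Choose $n_\nu\ge2$ large enough to serve as $n_0$ in Lemma 6 for $M_\nu$, $A'=A_{\nu+1}$ and the numbers $q_j^\nu$. For $\nu\ge2$ require also that $n_\nu>n_{\nu-1}$ and that, with probability at least $1-2^{-\nu}$,
$$\min_{n_{\nu-1}\le n\le n_\nu}\frac{u_n^\nu}{t_n}\le\inf_{n\ge n_{\nu-1}}\frac{u_n^\nu}{t_n}+2^{-\nu}.$$
Next choose $\delta_\nu\in(0,2^{-\nu})$, smaller than its predecessors, such that
$$P\big(0<|x_n^\nu|\le\delta_\nu\text{ for some }n\le n_\nu\big)\le2^{-\nu}.$$
Let $M_{\nu+1}$ be the function given by Lemma 6 with $\delta=\delta_\nu$.

The limit $M=\lim M_\nu$ equals $M_\nu$ for $|x|\ge\delta_\nu$. So it belongs to $\mathcal S$ and is smooth away from 0. Its path agrees with $x^\nu$ up to time $n_\nu$, except with probability $2^{-\nu}$.

By the Borel–Cantelli lemma, almost surely $|U_{\nu+1}-U_\nu|\le2^{1-\nu}$ for large $\nu$, and
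$$\min_{n_\nu\le n\le n_{\nu+1}}\frac{u_n}{t_n}-q^\nu_{\lceil2^\nu U_\nu\rceil}\to0.$$
Thus $U_\nu$ converges to a uniformly distributed variable $U$, and $\Gamma=q(U)$ almost surely. ∎

*Remark.* The density assumption cannot be dropped from the necessity of (2). Let $\xi_n=\pm1$ with equal probabilities, let $x_1=0$, and let $a<b<\frac12$ be rational. Put $M(x)=bx$ at rational points and $M(x)=ax$ at irrational ones, except that at $\pm(3-b)/2$ the ratio $M(x)/x$ is an irrational number in $[a,b]$.

With probability $\frac12$ we have $|x_3|=(3-b)/2$, and then all later $x_n$ are irrational. With positive probability the path is first steered towards 0 for a long time and never meets the exceptional points, so it stays rational. The series in (12) has a continuous distribution, by Lévy's theorem on infinite convolutions. Hence $\Gamma$ takes both values $a$ and $b$ with positive probability, which violates (2).

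PROOF of Theorem 2. Constants may now depend on $M$. Define the linear process by $w_1=0$ and $w_{n+1}=(1-A/n)w_n-\xi_n/n$. By [4], with probability 1,
$$\limsup w_n/\ell_n=-\liminf w_n/\ell_n=\sigma/\sqrt{2A-1}.$$

Fix $1/(2+\kappa)<\gamma<\frac12$ and a small $\eta>0$. Condition on $\mathcal F_{N_0}$, where $N_0$ is large, and suppose that $|x_{N_0}|\le N_0^{-\gamma}$. Let $w_n'=w_n-\pi_{N_0,n}w_{N_0}$ be the linear process started from 0 at time $N_0$. It is independent of $\mathcal F_{N_0}$. Since $\pi_{N_0,n}\le(N_0/n)^A$, we have $w_n'-w_n=o(\ell_n)$, and
$$|w_n'|\le C\ell_n\quad\text{for all }n\ge N_0 \tag{19}$$
with probability tending to 1 as $N_0\to\infty$.

Put $\Delta(x)=M(x)-Ax$ and $d_n=x_n-w_n'$. Then $|\Delta(x)|\le b|x|$ and
$$d_{n+1}=(1-A/n)d_n-\Delta(x_n)/n. \tag{20}$$
Let $N=2^iN_0$, and suppose that $|d_N|\le N^{-\gamma}$. By (20), $|d_{n+1}|\le(1+b/n)|d_n|+b|w_n'|/n$. So on the event (19), for a suitable constant $C_2\ge1$,
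$$|x_n|\le s:=C_2(|d_N|+\ell_N)\qquad(N\le n\le2N).$$

Apply Lemma 1 with $f=\Delta1_{[-s,s]}$, $\varphi(0)=\varphi'(0)=0$ and $D=\log N$. By (3) we may take $B_1=Cs^{2+\kappa}$ and $B_2=bs$. Since $N^{-1/2}\le s\le CN^{-\gamma}$, all terms containing $\varphi$, $\varphi'$ or $B_1$ are $O(s^{3+\kappa}\log N)=o(s/N)$. Hence
$$\Big|\sum_{k=N}^{n-1}\frac{\Delta(x_k)}{k^2}\Big|\le\frac{C\eta s}N\qquad(N\le n\le2N).$$
Solve (20) and sum by parts. The weights $k\pi_{k+1,n}$ increase in $k$ and are at most $2N$, so
$$|d_n|\le(N/n)^A|d_N|+C\eta(|d_N|+\ell_N)\qquad(N\le n\le2N). \tag{21}$$

Fix $2^{-A}<\theta<2^{-1/2}$. For small $\eta$ and large $N_0$, (21) gives
$$|d_{2N}|\le\theta|d_N|+C\eta\ell_N\le(2N)^{-\gamma}.$$
The argument can therefore be repeated for all $i$, and the exceptional probabilities have a sum tending to 0 as $N_0\to\infty$. Since $\ell_N\le\sqrt2\,\ell_{2N}$, iteration gives $\limsup|d_n|/\ell_n\le C\eta$.

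Let $\Lambda_\eta=\{\limsup|x_n-w_n|/\ell_n\le C\eta\}$. We have proved that, for all large $N$,
$$P(\Lambda_\eta\mid\mathcal F_N)\ge\tfrac12\quad\text{on }\{|x_N|\le N^{-\gamma}\}. \tag{22}$$
Let $E_\gamma$ be the event that $|x_N|\le N^{-\gamma}$ infinitely often. By (22) and Lévy's zero–one law, $\Lambda_\eta$ holds almost surely on $E_\gamma$. Letting $\eta\to0$ shows that $\Lambda$ holds almost surely on $E_\gamma$. Letting $\gamma\downarrow1/(2+\kappa)$ gives the asserted lower bound outside $\Lambda$.

Choose $c>0$ such that $\xi_1\ge c$ and $\xi_1\le-c$ both have positive probability. Since $\sum1/n=\infty$, from any late time a finite run of such errors, having the sign of $x_n$, carries the path across 0. At the crossing $|x_{n+1}|\le K/n$. Such a run has positive probability, so (22) gives $P(\Lambda_\eta)>0$. Up to null sets $\Lambda_\eta\subset E_\gamma\subset\Lambda$, whence $P(\Lambda)>0$.

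Finally suppose that $P(\Lambda)<1$, and take a small $h<\kappa$. Almost surely outside $\Lambda$ we have $\liminf t_n/u_n\ge2+\kappa$, so all large indices are far. By $(*)$, (7) and (8), the starting times $N_k$ of successive passages satisfy $u_{N_k}\ge kh$ and
$$t_{N_k}\le\int_{e^{-kh}}^1\frac{dy}{M(y)}+Ch^2k+O(1),$$
where the last constant depends on the path and on $h$. So the lower limit in (4) is at least $2+\kappa-Ch$. As $h$ is arbitrary, (4) fails. ∎

PROOF of Theorem 3. Choose $a,b$ so that $M\in\mathcal S$. The functions $p-A$ and $1/p-1/H$ have bounded primitives. Substituting $v=y^{-\kappa}$ and integrating by parts, we obtain (3) and
$$\int_x^1\frac{dy}{M(y)}=\frac1H\log\frac1x+\text{const}+o(1)\qquad(x\downarrow0). \tag{23}$$
By Theorem 2, it remains to show that $t_n/u_n\to1/H$ with positive probability when
$$2\delta:=1/H-2-\kappa>0.$$

The probability density described after (5) gives mass at most $e^{-aT}$ to $w>z+T\varepsilon_N$. On $[z,z+T\varepsilon_N]$, the argument of $p$ in $m(w)=p(w^{-\kappa/2})$ varies by at most $\kappa T\sigma^2/(2Nz^{1+\kappa/2})$. Since $1/p$ is uniformly continuous, for each $h$ there is an $R$ such that $|G_N-1/m|\le h$ on $I_k$ whenever
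$$Ne^{-(2+\kappa)kh}\ge R. \tag{24}$$
By (7) and (23), $\beta_k=1/H+O(h)$ for large $k$. So by (9), a full regular passage with large $k$ which satisfies (24) has
$$\big|\log(N'/N)-h/H\big|\le Ch^2. \tag{25}$$

Fix a small $h$ with $Ch\le\delta$. Take $c$ as in the preceding proof, and fix a large $j$ with $be^{-jh}<c/2$. For any $N$, a finite run of errors $\xi_n\le-c$ after time $N$ produces an index $n\ge N$ with $u_n<jh$. This has positive probability. If $N$ is large, the first later index $N_j$ with $u_{N_j}\ge jh$ starts a full passage, as in Lemma 3.

As long as the subsequent passages are regular, (25) gives by induction
$$N_ke^{-(2+\kappa)kh}\ge Ne^{-(2+\kappa)jh}e^{\delta h(k-j)}.$$
For large $N$, condition (24) therefore persists, and by Lemma 2 all these passages are regular with conditional probability at least $\frac12$. Hence the event
$$\liminf t_n/u_n\ge2+\kappa+\delta$$
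has positive probability.

On this event, for every sufficiently small $h$, all large indices are far and satisfy (24). By $(*)$, (8) and (25), $\limsup|t_n/u_n-1/H|\le Ch$ almost surely there. Letting $h\to0$ along a sequence completes the proof. ∎

**COROLLARY.** *Let $\frac12<A\le b$ and $\kappa>0$. If $a+b-A<(2+\kappa)ab$, then $P(\Lambda)=1$ for every $M\in\mathcal S$ satisfying (3). If $a+b-A>(2+\kappa)ab$, then $0<P(\Lambda)<1$ for some such $M$.*

PROOF. Under (3) we have $\alpha_k\to1/A$. By (7) and $\beta_k\le\psi(\alpha_k)$, the lower limit in (4) is at most $(a+b-A)/(ab)$, and Theorem 2 gives the first assertion. For the second, choose a continuous periodic $p$ with values in $[a,b]$ and mean $A$, close in mean to a function taking only the values $a$ and $b$. Then $1/H>2+\kappa$, and Theorem 3 applies. ∎
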